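# The effective sample size of a large dimensional sample covariance matrix under unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ Gaussian vectors of dimension $p$, with $n=O(p)$, have a bandable covariance matrix and are correlated with one another through an unknown, unrestricted positive definite matrix $\Delta$. We find the exact asymptotic number of independent observations that this sample is worth for estimating correlations. It is an explicit functional of the Marchenko–Pastur law of $\Delta$. One estimator attains it for all $\Delta$ and gives valid confidence intervals, and no estimator does better without knowledge of the eigenvectors of $\Delta$. The classical effective sample size $(\mathrm{Tr}\,\Delta)^2/\mathrm{Tr}(\Delta^2)$ can be too small by a factor of order $n$.

**Key words and phrases.** Dependent observations, matrix normal distribution, banding, effective sample size, efficiency, free Fisher information.

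**AMS 2020 Subject Classifications.** Primary 62H12; Secondary 62C20, 60B20.

## 1 Introduction

Gene expression arrays and brain images are usually stored as a $p\times n$ matrix $X$, with a row for each variable and a column for each observation. Often $p$ is at least as large as $n$. Batches, kinship and repeated scans make the columns dependent. An analyst who wants the covariance matrix $\Sigma$ of the variables seldom knows the pattern or the strength of this dependence.

For independent columns, [Bickel and Levina, 2008] proved operator norm consistency of banded and tapered versions of $\hat\Sigma=n^{-1}XX'$, and [Cai et al., 2010] found the minimax rate. [Bhattacharjee and Bose, 2014] showed that the Bickel–Levina rate survives under a trace condition on the cross covariances. They obtained slower rates under two other forms of weak dependence. Later work treats thresholding for time series [Chen et al., 2013], long memory [Shu and Nan, 2019] and adaptive banding under short memory [arXiv:2612.19313, 2026]. In these results the dependence enters through upper bounds. The matching lower bounds, where available, are those for independent data.

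In the matrix normal model the dependence is described by an $n\times n$ matrix $\Delta$. It can be estimated and removed when $\Delta^{-1}$ is sparse and well conditioned; see [Allen and Tibshirani, 2010], [Zhou, 2014] and [Hornstein et al., 2019]. [Burda and Jarosz, 2022] study eigenvalue shrinkage in this model, and [Hoff, 2016] describes the obstacles that arise when both $\Sigma$ and $\Delta$ are unrestricted.

Behind this literature lies a basic question: how many independent observations is a dependent sample worth? The usual answer is
$$N_E=(\mathrm{Tr}\,\Delta)^2/\mathrm{Tr}(\Delta^2),$$
because $\hat\Sigma$ has the first two moments of a scaled Wishart matrix with $N_E$ degrees of freedom ([Efron, 2009], Theorem 2, with rows and columns exchanged). But $N_E$ measures the accuracy of one particular estimator. It need not measure the information in the data, or even the information in $\hat\Sigma$.

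We answer the question for every $\Delta$ when $n=O(p)$. The answer is the number $N(\Delta)$ in (2.3). We construct an estimator of each correlation $\rho$ with asymptotic variance $(1-\rho^2)^2/N(\Delta)$, which is the variance of the sample correlation of $N(\Delta)$ independent observations (Theorem 3.2). It uses no knowledge of $\Delta$. We then show that the constant cannot be improved, either for one correlation or for a whole banded correlation matrix (Theorems 3.3 and 3.4). The first stage of the estimator already attains the minimax operator norm rate for independent data, with no weak dependence assumption (Theorem 3.1).

Several ingredients come from elsewhere. The integral in (2.3) is a logarithmic version of the free Fisher information of [Voiculescu, 1993], which also appears in additive matrix denoising [Maillard et al., 2022]. Sums of the form $\sum_j(w_i+w_j)/(w_i-w_j)$ over sample eigenvalues, and integration by parts in the eigenvalue density, go back to [Stein, 1986]. Smoothed versions of these sums are used by [Ledoit and Wolf, 2022]. Our regularity estimate is modelled on [Biane, 1997], and our estimator follows Le Cam's one-step principle. The main step in the lower bound is a convexity inequality which controls the contribution of nearby eigenvalues. It allows us to avoid any assumption on the spectrum of $\Delta$.

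## 2 The model, assumptions and examples

Let $Z$ be a $p\times n$ matrix of independent standard normal variables. We observe
$$X=\Sigma^{1/2}Z\Delta^{1/2},\tag{2.1}$$
where $\Delta=((\delta_{st}))$ is any positive definite matrix, with eigenvalues $\lambda_1,\dots,\lambda_n$. Write $\|\cdot\|_2$ for the operator norm. For fixed $0<\epsilon<1$ and $\alpha,C_0>0$, the matrix $\Sigma=((\sigma_{ij}))$ belongs to the Bickel–Levina class
$$\mathcal U=\mathcal U(\epsilon,\alpha,C_0)=\Big\{\Sigma:\ \epsilon I\preceq\Sigma\preceq\epsilon^{-1}I,\ \ \max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le C_0k^{-\alpha}\ \text{ for all }k\ge1\Big\}.$$
A scalar can be moved between $\Sigma$ and $\Delta$, but the correlations $\rho_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$ are identifiable.

When all $\delta_{tt}=1$, (2.1) is the separable case of the model of [Bhattacharjee and Bose, 2014], and their trace condition says that $\|\Delta\|_2$ is bounded. We impose neither restriction. For exact constants we assume, with $\bar\gamma$ fixed,
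$$n\to\infty,\qquad \gamma:=n/p\le\bar\gamma,\qquad \log p=o(\sqrt n),\qquad \alpha>1/2.\tag{A}$$

**The effective sample size.** There is a unique probability measure $\mu$ on $[0,\infty)$ whose Stieltjes transform $s(\zeta)=\int(x-\zeta)^{-1}d\mu(x)$ satisfies
$$\zeta=-\frac1s+\frac1p\sum_{t=1}^n\frac{\lambda_t}{1+\lambda_ts},\qquad \mathrm{Im}\,\zeta>0.\tag{2.2}$$
It has compact support, mean $p^{-1}\mathrm{Tr}\,\Delta$ and variance $p^{-1}\mathrm{Tr}(\Delta^2)$. It has mass $\mu_0=(1-\gamma)_+$ at zero and a continuous density $f$ on $(0,\infty)$. See [Marchenko and Pastur, 1967] and [Silverstein and Choi, 1995]. Define
$$N=N(\Delta)=\frac p3\left\{1-\Big(1-\frac np\Big)_+^3+4\pi^2\int_0^\infty x^2f(x)^3\,dx\right\}.\tag{2.3}$$
This number is unchanged when $\Delta$ is rescaled, and it is constant on the set $\mathcal O(\Delta)=\{O'\Delta O: O\text{ orthogonal}\}$.

**Proposition 2.1.** *For every $\Delta$,*
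$$\max\{N_E,\ \tfrac13\min(n,p),\ n(1-n/p)\}\le N(\Delta)\le n.$$

In particular $N(I)=n$. Also $N\asymp n$ under (A), and $N\sim n$ if $n/p\to0$.

**Example 2.1.** Suppose $\Delta-I$ has rank $o(n)$, as with a few latent factors of arbitrary strength. Under (A), $N\sim n$. If all pairs of columns have the same fixed correlation $a>0$, then $N_E\to a^{-2}$ while $N\sim n$.

**Example 2.2.** Let $\delta_{st}=a^{|s-t|}$, so that $N_E\sim n(1-a^2)/(1+a^2)$. For $a=0.9$ and $p=2n$ this is about $0.105n$. Even without its integral term, (2.3) gives $N\ge7n/12$.

**Example 2.3.** Let $n/p\to\gamma\in(0,\infty)$. Suppose the spectral distribution of $\Delta^{-1}$ tends to the Marchenko–Pastur law with mean $1$ and variance $c\in(0,1)$. Then
$$\frac Nn\to1-\frac{\gamma c}{\gamma+c}.$$
An inverse Wishart matrix $\Delta$ with about $n/c$ degrees of freedom is of this kind, and it has $N_E/n\to1-c$.

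The proposition and Examples 2.1 and 2.3 are verified in Section 4.2.

## 3 Results

We first construct a banded estimator of $\Sigma$. We then correct it to obtain efficient estimators of the correlations. The lower bounds come last.

**Banding.** Fix integers $m\le n$ and $k$. Let $\mathcal S$ be the span of the first $m$ columns of $X$, and let $P$ be the orthogonal projection on $\mathcal S$. Split $\{1,\dots,p\}$ into consecutive blocks $b_1,b_2,\dots$ of length $k$, the last possibly shorter. Let $B_l$ be the union of $b_l$ and its neighbours. Define a $p\times p$ matrix $T$ by
$$T_{B_lb_l}=(I-P_{B_lB_l})^{-1}P_{B_lb_l},$$
with all other entries zero. With $X_1$ the first column of $X$, put
$$\tilde\Sigma=\frac{X_1'X_1}{2\,\mathrm{Tr}\,T}\,(T+T'),\qquad \eta=\sqrt{\frac{k+\log p}{m}}+k^{-\alpha}.$$
Here and below, an estimator is set to zero if a step in its definition cannot be carried out.

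**Theorem 3.1.** *There are $c,C>0$, depending only on $\epsilon,\alpha,C_0$, such that if $m\le\min(n,\epsilon^2p/4)$ and $\eta\le c$, then for every $\Sigma\in\mathcal U$ and every $\Delta$,*
$$\Pr\big(\|\delta_{11}^{-1}\tilde\Sigma-\Sigma\|_2>C\eta\big)\le p^{-2}.$$

**Remark 3.1.** Suppose $\delta_{11}=1$, $n=O(p)$ and $\log p=o(n)$. Taking $m\asymp n$ and $k\asymp n^{1/(2\alpha+1)}$ gives the rate $n^{-\alpha/(2\alpha+1)}+\sqrt{n^{-1}\log p}$. This is the minimax rate of [Cai et al., 2010] for independent columns. Knowing $\Delta$ would not improve it, since $X\Delta^{-1/2}$ is just an independent sample of size $n$.

**Spectral correction.** Fix a smoothing parameter $\theta\in(0,\pi/2]$. For $x,y\ge0$ let
$$\kappa(x,y)=\frac{x^2-y^2}{x^2-2xy\cos\theta+y^2},\qquad\kappa(0,0)=0.$$
For a probability measure $\nu$ on $[0,\infty)$ with mass $\nu_0$ at zero, define
$$\varphi_\nu(\zeta)=\int\frac{x}{x-\zeta}\,d\nu(x),\qquad\psi_\nu(x)=\int\kappa(x,y)\,d\nu(y),\qquad V(\nu)=\int\psi_\nu^2\,d\nu,$$
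$$D(\nu)=2\int_{x>0}\mathrm{Re}\big[\varphi_\nu(xe^{\mathrm i\theta})\{1-\varphi_\nu(xe^{\mathrm i\theta})\}\big]\,d\nu(x)+\nu_0^2(1-\nu_0).$$
If $W$ is a non-negative definite matrix with empirical spectral distribution $\nu$, write $V(W)=V(\nu)$, $D(W)=D(\nu)$ and $\Psi(W)=\psi_\nu(W)$. None of these changes when $W$ is rescaled.

Choose $m$ and $k$ so that
$$m=o(n),\qquad\eta^2=o(n^{-1/2}).\tag{3.1}$$
Under (A) we may take $k\asymp n^{1/(2\alpha+1)}$ and let $m/n\to0$ slowly. The estimator of $\rho_{ij}$, $i\ne j$, has three steps.

1. Let $q=p-m$. Take a $p\times q$ matrix $L$ whose columns span $\mathcal S^\perp$ and which satisfies $L'\tilde\Sigma L=I$. Put $W=L'XX'L$.

2. Fix two intervals of indices $\mathcal I_1,\mathcal I_2$ of length $\lfloor p/10\rfloor$, at distance at least $\lfloor p/10\rfloor$ from each other and from $i$ and $j$. For $l\in\{i,j\}$ and $a\in\{1,2\}$, let $y_{la}$ be the vector closest to the coordinate vector $e_l$ among those $y\in\mathcal S^\perp$ for which $y-e_l$ is supported on $\mathcal I_a$. Write $y_{la}=Lx_{la}$. For symmetric $q\times q$ matrices $S$ define
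$$\Phi(S)=\frac{x_{i1}'Sx_{j2}}{\sqrt{(x_{i1}'Sx_{i2})(x_{j1}'Sx_{j2})}}.$$
Let the symmetric matrix $A$ be the gradient of $\Phi$ at $I$.

3. Put
$$\hat\rho_{ij}=\Phi(I)+\frac{\mathrm{Tr}(A\Psi(W))}{D(W)},\qquad\hat N=\frac{q\,D(W)^2}{V(W)},$$
and truncate $\hat\rho_{ij}$ to $[-1,1]$.

The matrix $\Psi(W)/D(W)$ estimates the traceless part of $L'(\Sigma-\tilde\Sigma)L$. Step 2 is needed because the directions in $\mathcal S$ have been used up by $\tilde\Sigma$.

**Theorem 3.2.** *Assume (A) and (3.1). There are $\theta_0,C>0$ such that for each fixed $\theta\le\theta_0$ the following hold, uniformly over $\Sigma\in\mathcal U$, all positive definite $\Delta$ and all $i\ne j$.*

*(i)* $\displaystyle E(\hat\rho_{ij}-\rho_{ij})^2\le\{1+C\theta^{1/3}+o(1)\}\,\frac{(1-\rho_{ij}^2)^2}{N(\Delta)}$.

*(ii)* $\sqrt{\hat N}\,(\hat\rho_{ij}-\rho_{ij})/(1-\rho_{ij}^2)$ *converges in distribution to* $\mathcal N(0,1)$.

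*(iii)* $\Pr\big(|\hat N/N(\Delta)-1|>C\theta^{1/3}\big)\to0$.

*Consequently there is a sequence $\theta_n\to0$, not depending on $\Sigma$ or $\Delta$, for which these statements hold with $C\theta^{1/3}$ replaced by $o(1)$.*

**Lower bounds.** In the next two theorems the infimum is over all estimators, including those that know the eigenvalues of $\Delta$.

**Theorem 3.3.** *Assume (A). Fix $\epsilon_1>\epsilon$, $C_1<C_0$, $d\ge1$ and $\delta>0$. Take any sequence of matrices $\Delta$, of centres $\Sigma^0\in\mathcal U(\epsilon_1,\alpha,C_1)$ and of pairs with $1\le|i-j|\le d$. Then*
$$\liminf_{n\to\infty}\ \inf_{\check\rho}\ \sup_{\substack{\Sigma\in\mathcal U,\ \|\Sigma-\Sigma^0\|_2\le\delta\\ \tilde\Delta\in\mathcal O(\Delta)}}\frac{N(\Delta)\,E_{\Sigma,\tilde\Delta}(\check\rho-\rho_{ij})^2}{(1-\rho_{ij}^2)^2}\ \ge\ 1.$$

**Theorem 3.4.** *Assume (A). Let $\mathcal B_b$ consist of the matrices in $\mathcal U$ with unit diagonal and with $\sigma_{ij}=0$ for $|i-j|>b$, where $1\le b=o(n^{1/(2\alpha+2)})$. For any sequence of matrices $\Delta$, the minimax risk in Frobenius norm satisfies*
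$$\inf_{\check\Sigma}\ \sup_{\Sigma\in\mathcal B_b,\ \tilde\Delta\in\mathcal O(\Delta)}E_{\Sigma,\tilde\Delta}\|\check\Sigma-\Sigma\|_F^2\ \sim\ \frac{2bp}{N(\Delta)}.$$
*It is attained by the $b$-banded matrix with unit diagonal and entries $\hat\rho_{ij}$, using $\theta=\theta_n$.*

**Remark 3.2.** A function of $\hat\Sigma$ has the same risk throughout $\mathcal O(\Delta)$. For such estimators the lower bounds therefore hold at each individual $\Delta$, for instance a given Toeplitz correlation matrix. This covers all forms of banding, tapering, thresholding and shrinkage of $\hat\Sigma$. Conversely, the average of $\hat\rho_{ij}(XO)$ over Haar distributed orthogonal $O$ is a function of $\hat\Sigma$, and it satisfies Theorem 3.2(i) by Jensen's inequality.

**Remark 3.3.** The lower bounds do not apply to an analyst who knows and uses a pattern in $\Delta$, such as stationarity in a given time order. We do not treat non-separable dependence, and we do not determine exact constants when $n/p\to\infty$ or $\alpha\le1/2$.

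## 4 Proofs

Write $|a|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm and $d_K$ for the Kolmogorov distance. Put $J=N/p$. Constants $c,C$ depend only on $\epsilon,\alpha,C_0,\bar\gamma$ unless stated otherwise, and $C_\theta$ may also depend on $\theta$.

Let $O$ be Haar distributed on $SO(q)$, $q\ge3$. Let $|\nabla h|$ be the supremum of $|\frac d{dt}h(e^{tS}O)|_{t=0}|$ over antisymmetric $S$ with $\|S\|_F=1$. The logarithmic Sobolev inequality on $SO(q)$ ([Meckes, 2019], Chapter 5) gives
$$\mathrm{Var}\,h\le Cq^{-1}E|\nabla h|^2,\qquad \Pr(|h-Eh|>x)\le2e^{-cqx^2}\ \text{ if $h$ is 1-Lipschitz}.\tag{4.1}$$
Let $A,H$ be real symmetric matrices with $\mathrm{Tr}\,A=0$, and let $K=OBO'$ with $B$ diagonal, possibly complex. The standard fourth moments of $O$ give
$$E|\mathrm{Tr}(AK)|^2=\frac{2\|A\|_F^2\,\|B-q^{-1}(\mathrm{Tr}B)I\|_F^2}{(q-1)(q+2)},\tag{4.2}$$
$$E\,\mathrm{Tr}(AKHK)=\frac{q(\mathrm{Tr}B)^2+(q-2)\mathrm{Tr}(B^2)}{q(q-1)(q+2)}\,\mathrm{Tr}(AH).\tag{4.3}$$
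Finally, the definitions give, for $x>0$,
$$\psi_\nu(x)=1-2\,\mathrm{Re}\,\varphi_\nu(xe^{\mathrm i\theta}),\qquad\psi_\nu(0)=-(1-\nu_0),\qquad|\varphi_\nu(xe^{\mathrm i\theta})|\le\frac{1-\nu_0}{\sin\theta}.\tag{4.4}$$

### 4.1 Lemmas

The first lemma gives regularity of $\mu$ with constants that do not depend on $\Delta$. Integrals against $f$ are over $(0,\infty)$.

**Lemma 4.1.** *Let $\gamma\le\bar\gamma$ and $\varphi=\varphi_\mu$. Then $|\varphi|^2\le\gamma$ on the upper half plane. The function $\varphi$ extends continuously to $(0,\infty)$, with $\mathrm{Im}\,\varphi(x)=\pi xf(x)$, and*
$$\sup_{x>0}|\varphi(xe^{\mathrm i\theta})-\varphi(x)|\le C\theta^{1/3}.\tag{4.5}$$
*Writing $1-2\varphi(x)=u(x)-\mathrm iv(x)$, we have*
$$J=\int u^2f+\mu_0(1-\mu_0)^2=\frac12\int(1-u^2+v^2)f+\mu_0^2(1-\mu_0)=\gamma-\int(\gamma-|\varphi|^2)f.\tag{4.6}$$

*Proof.* Put $b_t=\lambda_ts/(1+\lambda_ts)$ and $\beta=p^{-1}\sum b_t^2$. Since $\varphi=1+\zeta s$, equation (2.2) says that $\varphi=p^{-1}\sum b_t$. Its imaginary part is
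$$\mathrm{Im}\,\zeta=|s|^{-2}(\mathrm{Im}\,s)\Big(1-p^{-1}\sum|b_t|^2\Big).$$
Thus $p^{-1}\sum|b_t|^2<1$, and $|\varphi|^2\le\gamma$ by the Cauchy–Schwarz inequality.

Let a dot denote $\zeta\,d/d\zeta$. We have $\dot b_t=b_t(1-b_t)\dot s/s$ and $\dot s/s=\dot\varphi/(\varphi-1)-1$. Hence
$$(1-\beta)\dot\varphi=(\varphi-\beta)(\varphi-1).$$
Moreover
$$|1-\beta|\ge p^{-1}\sum(|b_t|^2-\mathrm{Re}\,b_t^2)=2p^{-1}\sum(\mathrm{Im}\,b_t)^2\ge2(\mathrm{Im}\,\varphi)^2/\gamma.$$
So $|\dot\varphi|\le C(\mathrm{Im}\,\varphi)^{-2}$. On the other hand, if $\arg\zeta=\theta$,
$$|\dot\varphi|\le\int\frac{x|\zeta|}{|x-\zeta|^2}\,d\mu(x)=\frac{\mathrm{Im}\,\varphi}{\sin\theta}.$$
The two bounds give $|\dot\varphi|^3\le C/\sin^2\theta$. Integrating in $\theta$ proves the continuous extension and (4.5). Stieltjes inversion gives $\mathrm{Im}\,\varphi(x)=\pi xf(x)$. Thus $v=2\pi xf$, and (2.3) reads
$$\int v^2f=3J-1+\mu_0^3.\tag{4.7}$$

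Let $F=1-2\varphi$. It is bounded on the upper half plane and real on the negative axis. Along each ray in the upper half plane it tends to $1$ at infinity and to $2\mu_0-1$ at zero. Integrate $F^l\,d\zeta/\zeta$ around an upper half annulus centred at zero, take imaginary parts, and let the radii tend to $0$ and $\infty$. This gives
$$\int_0^\infty\mathrm{Im}\,F(x)^l\,\frac{dx}x=-\pi\{1-(2\mu_0-1)^l\}.$$
For $l=2$ and $l=3$ we obtain
$$\int uf=\mu_0(1-\mu_0),\qquad\int(3u^2-v^2)f=\tfrac12\{1-(2\mu_0-1)^3\}.\tag{4.8}$$
Substituting (4.7), (4.8) and $\int f=1-\mu_0$ proves the first two identities in (4.6). It also gives
$$\int|\varphi|^2f=\tfrac14\int\{(1-u)^2+v^2\}f=J-\mu_0(1-\mu_0).$$
This is the third identity, because $(\gamma+\mu_0)(1-\mu_0)=\gamma$. □

Next we need the Marchenko–Pastur theorem in a form that is uniform over all $\Delta$.

**Lemma 4.2.** *Let $\gamma\le\bar\gamma$, and let $\nu$ be the spectral distribution of $Q=p^{-1}Z\Delta Z'$. For each $\delta>0$ we have $\Pr(d_K(\nu,\mu)>\delta)\le Ce^{-cp}$, where $c,C$ depend only on $\delta$ and $\bar\gamma$.*

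*Proof.* We may take $\Delta$ diagonal. Let $Z_t$ be the columns of $Z$, and let $Q_t=Q-p^{-1}\lambda_tZ_tZ_t'$. Fix $z>0$ and put $a=E\varphi_\nu(-z)$. By interlacing, removing or changing one column changes $\varphi_\nu(-z)$ by at most $1/p$. The bounded differences inequality gives
$$\Pr(|\varphi_\nu(-z)-a|>x)\le2e^{-2x^2p/\bar\gamma}.\tag{4.9}$$
By the Sherman–Morrison formula,
$$\varphi_\nu(-z)=\frac1p\sum_t\frac{\lambda_ty_t}{z+\lambda_ty_t},\qquad y_t=\frac zpZ_t'(Q_t+zI)^{-1}Z_t.$$
Given $Q_t$, the variable $y_t$ has variance at most $2/p$ and mean within $1/p$ of $1-\varphi_\nu(-z)$. Hence $E\{y_t-(1-a)\}^2\le C/p$.

Let $\Gamma(y)=p^{-1}\sum_t\lambda_ty_+/(z+\lambda_ty_+)$, which is non-decreasing, and let $h=p^{-1/3}$. Chebyshev's inequality gives
$$\Gamma(1-a-h)-Ch\le a\le\Gamma(1-a+h)+Ch.$$
By (2.2), $\varphi_\mu(-z)=\Gamma(1-\varphi_\mu(-z))$. Monotonicity of $\Gamma$ now yields $|a-\varphi_\mu(-z)|\le Ch$.

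Both $\varphi_\nu(-z)$ and $\varphi_\mu(-z)$ decrease continuously from $\min(\gamma,1)$ to $0$. For $\delta'>0$, apply (4.9) at $O(1/\delta')$ points between which $\varphi_\mu(-z)$ changes by at most $\delta'/3$. It follows that
$$\sup_{z>0}|\varphi_\nu(-z)-\varphi_\mu(-z)|\le\delta'\tag{4.10}$$
outside an event of exponentially small probability.

It remains to show that (4.10), for small enough $\delta'$, implies $d_K(\nu,\mu)\le\delta$. Otherwise there is a sequence of pairs $(\nu,\mu)$ for which the supremum in (4.10) tends to zero while the distribution functions differ by more than $\delta$ at some positive point. Rescale each pair so that this point is $1$, and pass to weak limits on $[0,\infty]$. The two limits give the same integral to every function $x/(x+z)$, so they coincide. The common limit has no atom at $1$, since $xf(x)\le\sqrt{\bar\gamma}/\pi$ by Lemma 4.1. This is a contradiction. □

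**Lemma 4.3.** *Assume (A) and $0\le m=o(n)$. Let $\Delta_*$ be the Schur complement of the leading $m\times m$ block of $\Delta$. Let $W_0=Z_*\Delta_*Z_*'$, where $Z_*$ is a $(p-m)\times(n-m)$ standard Gaussian matrix, and let $\nu$ be the spectral distribution of $W_0$. For fixed $\theta$, with probability $1-o(1/n)$ uniformly in $\Delta$,*
$$\Big|\frac{V(W_0)}J-1\Big|+\Big|\frac{D(W_0)}J-1\Big|\le C\theta^{1/3},\qquad\sup_{x>0}|\varphi_\nu(xe^{\mathrm i\theta})|\le C.$$

*Proof.* By passing to subsequences we may assume that $\gamma$ converges. The assertions are invariant under rescaling, so we replace $W_0$ by $W_0/p$.

Suppose $\gamma\to0$. Then $1-\nu_0\sim\gamma$, and (4.4) gives $V(W_0)\sim D(W_0)\sim\gamma$. Also $(1-\mu_0^3)/3\le J\le\gamma$ by (2.3) and (4.6), so $J\sim\gamma$. The bound on $\varphi_\nu$ follows from (4.4).

Suppose the limit of $\gamma$ is positive. Take $Z_*$ to be the lower right corner of $Z$. Since $\Delta-(0\oplus\Delta_*)$ has rank $m$, interlacing shows that $\nu$ is within $O(m/p)$ of the measure in Lemma 4.2. Thus $d_K(\nu,\mu)$ is below any fixed positive number with probability $1-o(1/n)$.

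The kernels $\kappa(x,y)$ and $y/(y-xe^{\mathrm i\theta})$ are bounded by $C_\theta$ and have total variation at most $C_\theta$ in each variable. Integration by parts therefore gives, for any two probability measures on $[0,\infty)$,
$$\sup_{x>0}|(\varphi_\nu-\varphi_\mu)(xe^{\mathrm i\theta})|+|V(\nu)-V(\mu)|+|D(\nu)-D(\mu)|\le C_\theta\,d_K(\nu,\mu).\tag{4.11}$$
On the positive axis, $2\,\mathrm{Re}\{\varphi(1-\varphi)\}=(1-u^2+v^2)/2$. So by (4.4)–(4.6), both $V(\mu)$ and $D(\mu)$ differ from $J$ by at most $C\theta^{1/3}(1-\mu_0)$. Since $1-\mu_0\le3J$, the proof is complete. □

The next lemma is the main step in the proof of Theorem 3.2.

**Lemma 4.4.** *Let $W_0=O\,\mathrm{diag}(w_1,\dots,w_q)\,O'$, where $O$ is Haar distributed, the $w_j\ge0$ are fixed, and exactly $r\ge1$ of them are positive. Let $A,H$ be fixed symmetric matrices with $\mathrm{Tr}A=0$, $\|A\|_*\le1$ and $\|H\|_2\le\eta\le\frac12\sin\theta$. Put $G=(I+H)^{1/2}$ and $W=GW_0G$. Then*
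$$\big\|\mathrm{Tr}(A\Psi(W))-\mathrm{Tr}(A\Psi(W_0))-D(W_0)\mathrm{Tr}(AH)\big\|_{L^2}\le C_\theta\frac rq\Big(\eta^2+\frac\eta{\sqrt r}\Big),\tag{4.12}$$
$$|D(W)-D(W_0)|+|V(W)-V(W_0)|\le C_\theta\,\eta\,r/q.\tag{4.13}$$

*Proof.* Let $\Pi$ be the projection on the range of $W_0$. Put $K_y=W_0(W_0-ye^{\mathrm i\theta}I)^{-1}$ for $y>0$, and $K_0=\Pi$. Define $\hat K_y$ in the same way from $W$. For fixed $y\ge0$, dropping the subscript,
$$K=\Pi K\Pi,\qquad\|K\|_2\le1/\sin\theta,\qquad\hat K=GK(I+HK)^{-1}G.\tag{4.14}$$
Hence $K(I+HK)^{-1}=K-KHK+\Pi R\Pi$ with $\|R\|_2\le C_\theta\eta^2$. Also $GAG-A-\frac12(HA+AH)$ has nuclear norm at most $C\eta^2$.

For a unit vector $a$ we have $E|\Pi a|^4\le3(r/q)^2$. Using the singular value decomposition of a fixed matrix $B$, it follows that $\|\mathrm{Tr}(B\Pi R\Pi)\|_{L^2}\le2\|B\|_*\,r/q$ for every random $R$ with $\|R\|_2\le1$. Therefore
$$\mathrm{Tr}(A\hat K)=\mathrm{Tr}(AK)+\ell+R_1,\qquad\ell=\mathrm{Tr}(AHK)-\mathrm{Tr}(AKHK),$$
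with $\|R_1\|_{L^2}\le C_\theta\eta^2r/q$.

Write $A=\sum\alpha_la_la_l'$ with orthonormal $a_l$. The derivative of $K$ in the direction $S$ is $SK-KS$, so
$$|\nabla\ell|\le C_\theta\sum_l|\alpha_l|\,(\eta|\Pi a_l|+|\Pi Ha_l|).$$
By (4.1), $\mathrm{Var}\,\ell\le C_\theta\eta^2r/q^2$. Put $\phi_y=q^{-1}\mathrm{Tr}K_y$. By (4.3), $E\ell$ differs from $\phi_y(1-\phi_y)\mathrm{Tr}(AH)$ by at most $C_\theta\eta r/q^2$. Thus, for each $y\ge0$,
$$\big\|\mathrm{Tr}(A\hat K_y)-\mathrm{Tr}(AK_y)-\phi_y(1-\phi_y)\mathrm{Tr}(AH)\big\|_{L^2}\le C_\theta\frac rq\Big(\eta^2+\frac\eta{\sqrt r}\Big).$$

Now $\kappa(W,y)=2\,\mathrm{Re}\,\hat K_y-I$ for $y>0$, and $\kappa(W,0)=\hat K_0$. Average the corresponding estimates over $y=w_1,\dots,w_q$. The coefficient of $\mathrm{Tr}(AH)$ becomes exactly $D(W_0)$. This proves (4.12) with $q^{-1}\sum_j\kappa(W,w_j)$ in place of $\Psi(W)=q^{-1}\sum_j\kappa(W,\hat w_j)$, where $\hat w_j$ are the eigenvalues of $W$.

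Order both sets of eigenvalues. The zeros match, and the min-max principle gives $|\log(\hat w_j/w_j)|\le2\eta$ for the others. Since $y\,\partial_y\hat K_y=\hat K_y^2-\hat K_y$,
$$\big|\mathrm{Tr}\,A(\hat K_{\hat w_j}-\hat K_{w_j})\big|\le\int_{-2\eta}^{2\eta}\big|\mathrm{Tr}\,A(\hat K_{w_je^t}^2-\hat K_{w_je^t})\big|\,dt.$$
By (4.14), $\|\hat K_y-K_y\|_2\le C_\theta\eta$. With (4.2), this shows that the integrand has $L^2$ norm at most $C_\theta(\eta+q^{-1/2})$. There are $r$ such terms, each of weight $2/q$, and (4.12) follows.

For (4.13), the kernels defining $D$ and $V$ are bounded and Lipschitz in $\log(x/y)$. The term belonging to each positive eigenvalue thus changes by at most $C_\theta\eta/q$. The terms belonging to zero eigenvalues do not change. □

The last lemma bounds the Fisher information in the sample covariance matrix. It is used for Theorems 3.3 and 3.4.

**Lemma 4.5.** *Let $W_0=Z\Delta Z'$ and $M=E(ZZ'\mid W_0)-nI$. Under (A), uniformly in $\Delta$,*
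$$E\|M\|_F^2\le(1+o(1))\,p^2N.$$

*Proof.* Let $r=\min(n,p)$, and write the singular value decomposition $Z\Delta^{1/2}=\sum_{i\le r}\sqrt{w_i}\,a_iv_i'$, with random ordering and signs. By the usual Jacobian formula ([Muirhead, 1982], Chapters 2 and 3), the joint density of $w$ and the two frames, with respect to Lebesgue and Haar measures, is proportional to
$$\prod_iw_i^{(|n-p|-1)/2}\prod_{i<j}|w_i-w_j|\ \exp\Big(-\frac12\sum_iw_i\,v_i'\Delta^{-1}v_i\Big).$$
Let $\mathcal Z(w)$ be the integral of the exponential factor over the frame $(v_i)$. Put
$$g_i=-2\,\partial_i\log\mathcal Z=E(v_i'\Delta^{-1}v_i\mid w),\qquad h_i=w_ig_i.$$
Set $w_i=h_i=0$ for $r<i\le p$, and let $\xi_i=h_i-n$ for all $i\le p$.

We have $ZZ'=\sum_{i,j}\sqrt{w_iw_j}\,(v_i'\Delta^{-1}v_j)\,a_ia_j'$. Changing the sign of $v_i$ shows that the terms with $i\ne j$ have conditional mean zero. Hence $M$ has eigenvalues $\xi_1,\dots,\xi_p$, and $\sum h_i=E(\|Z\|_F^2\mid W_0)$.

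The function $\log\mathcal Z$ is convex and symmetric. Therefore
$$\partial_ig_i\le0,\qquad(w_i-w_j)(g_i-g_j)\le0.$$
The first inequality gives $w_i\partial_i\xi_i\le h_i$. Let $c_{ij}=(w_i+w_j)/(w_i-w_j)$, with $c_{ij}=0$ if $w_i=w_j$. If $w_i>w_j>0$, the second inequality gives $h_i-h_j\le(w_i-w_j)g_i$, and so
$$c_{ij}(h_i-h_j)\le(w_i+w_j)g_i\le h_i+h_j.\tag{4.15}$$

Multiply the density of $w$ by $2w_i\xi_i$, $i\le r$. The product is locally absolutely continuous in $w_i$, vanishes at $0$ and $\infty$, and has an integrable derivative. Integrating that derivative gives
$$E\Big[2w_i\partial_i\xi_i+\xi_i\Big(|n-p|+1+\sum_{j\le r,\,j\ne i}\frac{2w_i}{w_i-w_j}-h_i\Big)\Big]=0.$$
The expression in round brackets equals $\sum_{j\le p}c_{ij}-\xi_i$. For $i>r$ we have directly $\xi_i=-n=\sum_jc_{ij}$. Summing over $i$ and using $E\sum h_i=np$, we get
$$E|\xi|^2\le E\sum_{i<j}c_{ij}(h_i-h_j)+2np.\tag{4.16}$$

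Split the kernel as $c_{ij}=\kappa(w_i,w_j)+c_{ij}\omega_{ij}$. Here $\omega_{ij}=0$ if $w_iw_j=0$, and otherwise
$$\omega_{ij}=\frac{2w_iw_j(1-\cos\theta)}{|w_j-w_ie^{\mathrm i\theta}|^2}=2\tan\frac\theta2\ \mathrm{Im}\frac{w_j}{w_j-w_ie^{\mathrm i\theta}}\ \ge0.$$
Let $\nu$ be the spectral distribution of $W_0$. By antisymmetry, the part of the sum in (4.16) that involves $\kappa$ equals
$$p\sum_i\xi_i\psi_\nu(w_i)\le\tfrac12|\xi|^2+\tfrac12p^3V(W_0).$$
By (4.15), the other part is at most
$$\sum_ih_i\sum_j\omega_{ij}\le2p\tan\frac\theta2\ \sup_{x>0}|\varphi_\nu(xe^{\mathrm i\theta})|\ \sum_ih_i.$$

Apply Lemma 4.3 with $m=0$. On its exceptional event, (4.4) gives $V(W_0)\le C_\theta J$ and $\sup_x|\varphi_\nu(xe^{\mathrm i\theta})|\le C_\theta$. Also $E(\sum h_i)^2\le3n^2p^2$. Since $E|\xi|^2$ is finite, (4.16) yields, for large $n$,
$$E|\xi|^2\le p^3J\{1+C\theta^{1/3}+o(1)\}+C\theta np^2+4np.$$
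By (2.3), $n\le CN$. As $\theta$ can be arbitrarily small, the lemma follows. □

### 4.2 Proof of Proposition 2.1 and the examples

The last identity in (4.6) gives $N\le n$. From (2.3), $N\ge p(1-\mu_0^3)/3$, which is at least $\min(n,p)/3$ and at least $n(1-n/p)$.

Let $m_1$ be the mean of $\mu$. At infinity, $F(\zeta)^2-1=4m_1/\zeta+O(|\zeta|^{-2})$. Integrating $(F^2-1)\,d\zeta$ over the contour of Lemma 4.1 gives $\int xuf=m_1$. Set $u(0)=-(1-\mu_0)$. Then $\int u\,d\mu=0$ by (4.8), and $\int u^2d\mu=J$ by (4.6). By the Cauchy–Schwarz inequality, $m_1^2$ is at most $J$ times the variance of $\mu$. This is $N_E\le N$.

In Example 2.1, the spectral distributions of $Z\Delta Z'$ and $ZZ'$ are at Kolmogorov distance $o(\gamma)$. By (4.11) and Lemma 4.3, $\limsup|N(\Delta)/N(I)-1|\le C\theta^{1/3}$ for every small $\theta$. Hence $N\sim n$.

In Example 2.3, $\varphi_\mu$ converges on the upper half plane to the transform $\varphi$ of the limiting law. By (4.5) it also converges on $(0,\infty)$, and Scheffé's lemma allows passage to the limit in (4.6). Put $b=\varphi/\gamma$. The Marchenko–Pastur equation for the limiting law of $\Delta^{-1}$ gives $b+b/(s+cb)=1$. Together with $\zeta s=\gamma b-1$, this yields
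$$(c\zeta+\gamma)b^2+\{(1-c)\zeta-\gamma-1\}b+1=0.$$
Where $f(x)>0$ the two roots are conjugate, so $|\varphi(x)|^2=\gamma^2/(cx+\gamma)$. By (4.6), $\gamma-J\to\gamma\,\varphi(-\gamma/c)$. At $\zeta=-\gamma/c$ the equation is linear and gives $b=c/(\gamma+c)$. The stated limit follows. □

### 4.3 Proof of Theorem 3.1

Whatever $\Delta$ is, $\mathcal S$ has the law of $\Sigma^{1/2}O\,\mathbb R^m$, where $O$ is Haar distributed on $SO(p)$. If $\Pi$ projects on $O\,\mathbb R^m$, then $P\preceq\epsilon^{-1}\Sigma^{1/2}\Pi\Sigma^{1/2}$. Hence
$$\|EP\|_2\le\epsilon^{-2}m/p\le1/4.\tag{4.17}$$
Replacing $O$ by $e^{tS}O$ changes $P$ at the rate
$$\dot P=(I-P)BP+PB'(I-P),\qquad B=\Sigma^{1/2}S\Sigma^{-1/2}.$$
So for a unit vector $a$, $|Pa|$ is an $\epsilon^{-1}$-Lipschitz function of $O$. By (4.1) and (4.17), for $x\ge1$,
$$\Pr\big(|a'(P-EP)a|>C(\sqrt{mx}+x)/p\big)\le2e^{-x}.\tag{4.18}$$

By invariance of Haar measure, $E\dot P=0$ for every antisymmetric $S$. Choose $S$ so that $B=\Sigma(e_ie_j'-e_je_i')$, multiply on the left by $e_i'$, and sum over $i$. This gives the $j$-th row of the identity
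$$E\big[\mathrm{Tr}((I-P)\Sigma)\,P+P\Sigma(I-P)-m\Sigma(I-P)\big]=0.$$
Let $\tau=m^{-1}E\,\mathrm{Tr}((I-P)\Sigma)$, so that $\tau\asymp p/m$. Applying (4.18) to the eigenvectors of $\Sigma$ gives $E|\mathrm{Tr}((P-EP)\Sigma)|\le C\sqrt m$. Consequently the matrix $R=\tau P-(I-P)\Sigma$ satisfies $\|ER\|_2\le Cm^{-1/2}$.

For each $l$, the vectors $e_i$ and $\Sigma e_i$, $i\in B_l$, span a space of dimension at most $6k$. Its unit sphere has a $1/4$-net of at most $9^{6k}$ points. Apply (4.18) on these nets with $x=C(k+\log p)$. With probability at least $1-p^{-3}$, the compression of $P-EP$ to each of these spaces has norm at most $C\eta m/p$. On this event, if $\eta$ is small,
$$\|R_{B_lb_l}\|_2\le C\eta,\qquad\|P_{B_lB_l}\|_2\le1/2\qquad\text{for all }l.$$
By the definitions of $T$ and $R$,
$$\tau T_{B_lb_l}-\Sigma_{B_lb_l}=(I-P_{B_lB_l})^{-1}\big(R_{B_lb_l}-P_{B_lB_l^c}\Sigma_{B_l^cb_l}\big).$$

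Any matrix made from entries $\sigma_{ij}$ with $|i-j|>k$, kept in their positions, has absolute row and column sums at most $C_0k^{-\alpha}$. Its operator norm has the same bound. This applies to $\Sigma_{B_l^cb_l}$ and to the part of $\Sigma$ outside the three central block diagonals. Also, the norm of a block tridiagonal matrix is at most three times the largest norm of its blocks. Therefore $\|\tau T-\Sigma\|_2\le C\eta$.

It follows that $\tau\,\mathrm{Tr}\,T=(1+O(\eta))\mathrm{Tr}\,\Sigma$. Bernstein's inequality gives $X_1'X_1=\delta_{11}(1+O(\eta))\mathrm{Tr}\,\Sigma$ with probability at least $1-p^{-3}$. Substituting in the definition of $\tilde\Sigma$ proves the theorem. □

### 4.4 Proof of Theorem 3.2

The estimators $\hat\rho_{ij}$ and $\hat N$ are invariant under rescaling of $X$, so we may assume $\delta_{11}=1$. Write $\rho=\rho_{ij}$, and note that $1-\rho^2\ge c$.

Given the first $m$ columns of $X$, the remaining columns have means in $\mathcal S$, row covariance $\Sigma$ and column covariance $\Delta_*$. Multiplication by $L'$ removes the first $m$ columns and these means. Hence
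$$W=GW_0G,\qquad G=(I+H)^{1/2},\qquad H=L'(\Sigma-\tilde\Sigma)L,$$
where $W_0$ is as in Lemma 4.3 and is independent of the first $m$ columns.

The vectors $y_{la}$ depend only on $\mathcal S$. We may regard $\mathcal S$ as the column space of a $p\times m$ matrix $Y$ with independent $\mathcal N(0,\Sigma)$ columns. Then
$$|y_{la}-e_l|\le|Y'e_l|\,/\,s_{\min}(Y_{\mathcal I_a}),$$
where $Y_{\mathcal I_a}$ consists of the rows in $\mathcal I_a$ and $s_{\min}$ is the smallest singular value. Outside an event of probability $Ce^{-cm}=o(1/n)$, the numerator is at most $C\sqrt m$ and the denominator is at least $c\sqrt p$ ([Davidson and Szarek, 2001], Theorem II.13).

Let $\mathcal E$ be the event on which these bounds and the conclusions of Theorem 3.1 and Lemma 4.3 hold. Then $\Pr(\mathcal E^c)=o(1/n)$. Since $\hat\rho_{ij}$ is bounded, $\mathcal E^c$ can be ignored. Condition on the first $m$ columns and on the eigenvalues of $W_0$, and work on $\mathcal E$. The eigenvectors of $W_0$ are still Haar distributed, and $\|H\|_2\le C\eta$.

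The sets $\{i,j\}$, $\mathcal I_1$ and $\mathcal I_2$ are at mutual distances of order $p$. So for $l,l'\in\{i,j\}$,
$$x_{l1}'(I+H)x_{l'2}=y_{l1}'\Sigma y_{l'2}=\sigma_{ll'}+O(p^{-\alpha}).$$
Also $x_{la}'x_{l'a'}=y_{la}'\tilde\Sigma y_{l'a'}=\sigma_{ll'}+o(1)$ for all $a,a'$. Taylor's theorem gives
$$\rho=\Phi(I+H)+O(p^{-\alpha})=\Phi(I)+\mathrm{Tr}(AH)+O(\eta^2+p^{-\alpha}).\tag{4.19}$$

The matrix $A$ has rank at most $4$. Its trace is zero because $\Phi$ is homogeneous of degree zero. Its squared Frobenius norm is a smooth function of the inner products of the $x_{la}$. At their limiting values, $A$ has the form $\frac12(ab'+ba')-\frac\rho2(aa'+bb')$ for unit vectors with $a'b=\rho$. Computing the norm of this matrix gives
$$2\|A\|_F^2=(1-\rho^2)^2+o(1).\tag{4.20}$$

For small $\theta_0$, Lemma 4.3 gives $D(W_0)\asymp V(W_0)\asymp J\asymp r/q$, where the rank $r$ of $W_0$ is of order $n$. Put
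$$U=\mathrm{Tr}(A\Psi(W_0))/D(W_0).$$
Since $\kappa$ is antisymmetric, $\mathrm{Tr}\,\Psi(W_0)=0$. Also $\|\Psi(W_0)\|_F^2=qV(W_0)$. By (4.2) and (4.20), conditionally,
$$EU^2=(1+o(1))(1-\rho^2)^2\frac{V(W_0)}{qD(W_0)^2}\le\{1+C\theta^{1/3}+o(1)\}\frac{(1-\rho^2)^2}N.\tag{4.21}$$
Lemma 4.4 and (4.19) show that, before truncation,
$$\|\hat\rho_{ij}-\rho-U\|_{L^2}\le C_\theta(\eta^2+\eta n^{-1/2}+p^{-\alpha})=o(n^{-1/2}).\tag{4.22}$$
Truncation cannot increase the error, so (i) follows. Part (iii) follows from (4.13) and Lemma 4.3.

For (ii), let $\psi_1,\dots,\psi_q$ be the eigenvalues of $\Psi(W_0)$. They are bounded, their sum is zero, and $\sum\psi_j^2=qV(W_0)\to\infty$. Write $A=\sum_{l\le4}\alpha_la_la_l'$ with orthonormal $a_l$. Then $\mathrm{Tr}(A\Psi(W_0))$ has the law of
$$\mathrm{Tr}\big\{\mathrm{diag}(\alpha_l)\,(\Xi'\Xi)^{-1/2}\,\Xi'\mathrm{diag}(\psi_j)\Xi\,(\Xi'\Xi)^{-1/2}\big\},$$
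where $\Xi$ is a $q\times4$ standard Gaussian matrix. Here $\Xi'\Xi/q\to I$ in probability. By Lindeberg's theorem, $(\sum\psi_j^2)^{-1/2}\,\Xi'\mathrm{diag}(\psi_j)\Xi$ converges to a centred Gaussian matrix whose diagonal entries are independent with variance $2$. Thus $U/(EU^2)^{1/2}$ is asymptotically standard normal, along any sequence of parameters and conditioning values in $\mathcal E$. Now (ii) follows from (4.13), (4.21) and (4.22).

All the limits are uniform, so a diagonal argument gives the sequence $\theta_n$. □

### 4.5 Proof of Theorems 3.3 and 3.4

We may assume that the estimators are bounded. Replace an estimator $h(X)$ by the average of $h(XO)$ over Haar distributed orthogonal $O$. The average is a function of $XX'$. By Jensen's inequality, its risk at $(\Sigma,\Delta)$ is at most the largest risk of $h$ over $\mathcal O(\Delta)$. It is therefore enough to consider functions of $XX'$ at the fixed matrix $\Delta$.

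Let $\Sigma_t=\Sigma_0+tB$, $|t|\le t_0$, be a path in $\mathcal U$, where $B$ has rank at most two and bounded norm. Put $H_t=\Sigma_t^{-1/2}B\Sigma_t^{-1/2}$. The score of $X$ is $\frac12\mathrm{Tr}\{H_t(ZZ'-nI)\}$. The score of $XX'$ is its conditional expectation, which is $\frac12\mathrm{Tr}(H_tM)$ with $M$ as in Lemma 4.5.

The law of $M$ is invariant under orthogonal conjugation and does not depend on $t$. Also $E(\mathrm{Tr}M)^2\le2np$. Split $H_t$ into its traceless part and a multiple of $I$. By (4.2) and Lemma 4.5, the Fisher information of $XX'$ is at most
$$\frac{\|H_t\|_F^2\,E\|M\|_F^2}{2(p-1)(p+2)}+\frac{n(\mathrm{Tr}H_t)^2}{2p}\le(1+o(1))\frac N2\|H_t\|_F^2.$$

Let $\rho(t)$ be the $(i,j)$ correlation of $\Sigma_t$, and suppose that its derivative $\dot\rho$ is positive. Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$, whose Fisher information is $\pi^2/t_0^2$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes quadratic risk for $\rho(t)$ from below by
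$$\frac{\inf_t\dot\rho(t)^2}{(1+o(1))\frac N2\sup_t\|H_t\|_F^2+\pi^2t_0^{-2}}.\tag{4.23}$$

For Theorem 3.3, let $Q$ be the symmetric gradient of $\Sigma\mapsto\rho_{ij}$ at $\Sigma^0$. It is bounded and supported on $\{i,j\}^2$. Take $\Sigma_0=\Sigma^0$ and $B=\Sigma^0Q\Sigma^0$.

An entry $B_{sl}$ is a bounded linear combination of the products $\sigma^0_{sa}\sigma^0_{a'l}$ with $a,a'\in\{i,j\}$. If $|s-l|>k\ge2d$, then one of $|s-a|$ and $|l-a'|$ exceeds $k/4$. The absolute column sums of $\Sigma^0$ are bounded. Hence $\max_l\sum_{s:|s-l|>k}|B_{sl}|\le C_dk^{-\alpha}$ for all $k\ge1$, with $C_d$ depending also on $d$. For a small fixed $t_0$, the path therefore stays in $\mathcal U$ and within $\delta$ of $\Sigma^0$.

The computation behind (4.20) gives
$$\dot\rho(0)=\|H_0\|_F^2=\tfrac12\{1-\rho(0)^2\}^2.$$
Along the path, $\rho$, $\dot\rho$ and $\|H_t\|_F^2$ change by $O(t_0)$. Thus (4.23) is at least $\{1-Ct_0-o(1)\}\{1-\rho(0)^2\}^2/N$. Letting $n\to\infty$ and then $t_0\to0$ proves Theorem 3.3.

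For Theorem 3.4, the band has $(1+o(1))2bp$ off-diagonal entries, so the upper bound follows from Theorem 3.2(i). For the lower bound, choose $t_0$ with $t_0\sqrt n\to\infty$ and $t_0b^{1+\alpha}\to0$. Give the entries $\sigma_{ij}$, $0<j-i\le b$, independent priors of the above form. For large $n$, every resulting matrix lies in $\mathcal B_b$ and satisfies $\|\Sigma-I\|_2\le2bt_0=o(1)$.

Condition on all these entries except $\sigma_{ij}$, and use $B=e_ie_j'+e_je_i'$. Then $\dot\rho=1$ and $\|H_t\|_F^2=2+o(1)$. By (4.23), the Bayes risk for this entry is at least $(1-o(1))/N$, uniformly in $i$ and $j$. Summing over the band finishes the proof. □
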